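# How Partial Must a Valuation Be? Hole Density for Temporal Logic over Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bersani et al. make the temporal logic CLTLB($\mathcal D$) decidable by allowing variables to be undefined after a bound $k$. A constraint with an undefined argument is vacuously true. This paper asks how much must be left undefined. For a formula in positive normal form that has such a partial model, let $\delta$ be the least asymptotic number of undefined values per instant. Over integer and real difference logic, $\delta$ is always rational. Deciding $\delta\le r$ is EXPSPACE-complete, already for $r=0$, whereas $\delta<r$ is undecidable. It is also EXPSPACE-complete to decide whether a Boolean combination of difference constraints, read as a transition relation, has arbitrarily long runs. When integer difference logic is extended by finitely many linear forms, the results persist if all the forms are octagonal. Otherwise even $\delta=0$ is undecidable.

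## 1. Introduction

Temporal logic with arithmetic constraints is a convenient language for infinite-state systems, but constraints as simple as $y=x+1$ make satisfiability undecidable [5, 6]. Bersani, Frigeri, Morzenti, Pradella, Rossi and San Pietro [2] recover decidability for their logic CLTLB($\mathcal D$) by changing the models. A *$k$-partial valuation* must give each variable a unique value only up to a bound $k$. Afterwards it may have *holes*.

Two ways of placing holes appear in [2]. The decidability proof leaves everything after the bound undefined. The soundness proof for bounded models makes holes once in each turn of a loop. Neither tries to use few holes, although a model with a hole every million steps says much more about a specification than one that has no values after step $k$.

We therefore ask for the least density of holes with which a formula can be satisfied. Satisfiability with finitely many holes is undecidable, so one might expect the same for density zero. For difference logic this expectation is wrong. With the treatment of negation used in the decidability proof of [2], the least density is rational, and one can decide in exponential space whether it is at most a given rational. One cannot decide whether it is strictly smaller. The main tool is a periodicity theorem: in an automaton with difference constraints on unbounded registers, the optimal long-run cost of finite runs is achieved by repeating one cycle.

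Section 2 reviews earlier work. Section 3 defines the density and states the main theorem. Section 4 proves the periodicity theorem, and Section 5 applies it to formulae. Section 6 gives the lower bounds, Section 7 treats richer linear constraints, and Section 8 concludes.

## 2. State of the art

Over total valuations, decidability has been obtained by restricting the formulae [5], the number of variables and the depth of terms [7], or the constraint system [6]. For systems such as $(\mathbb Z,<,=)$, bounded satisfiability checking can be made complete [3]. Those results do not cover full difference logic. To our knowledge, the density of holes has not been studied.

Density zero is related to the existence of arbitrarily long runs from arbitrary configurations. The failure of that property is called *uniform mortality* or *constant runtime*. It is decidable for counter machines [14, 8] and for a single conjunction of difference or octagonal constraints [4]. After work on affine loops [10], Wang and Tan [19] proved it decidable for a single conjunction of integer linear inequalities, and Zhao, Zhao and Gan [20] proved that case PSPACE-complete. For Turing machines it is undecidable, by Hooper's theorem [11].

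The results on loops allow no disjunction, while counter machines cannot compare, copy or guess register values in one step. We allow all of these, together with costs and temporal operators. We also determine which linear forms can be added to difference logic without losing decidability.

The closest analogue of our theorem is due to Jeandel [12]. Using crossing sequences, he shows that the maximum speed of a one-tape Turing machine is rational and can be approximated, and he notes that it cannot be computed exactly. Our profiles play a role similar to crossing sequences, and their numerical part is the region construction of [1]. The induction in Section 4 is in the style of Rackoff [18], and the repeated squaring in Section 6 goes back to Lipton [16].

## 3. Holes in Partial Valuations

This section recalls the logic of [2] and introduces the quantity to be studied.

Let $V$ be a finite nonempty set of variables. A *term* is a variable preceded by operators $\mathbf X$ and $\mathbf Y$. Its *depth* is the number of $\mathbf X$'s minus the number of $\mathbf Y$'s. At instant $i$, a term of depth $j$ over $x$ *mentions* the *cell* $(i+j,x)$.

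The atoms of difference logic are $\alpha-\beta\sim c$ and $\alpha\sim c$. Here $\alpha,\beta$ are terms, $c$ is an integer written in binary, and $\sim$ is one of $<,\le,=,\ne,\ge,>$. The domain $D$ is $\mathbb Z$ for DL and $\mathbb R$ for RDL. Formulae combine atoms and propositions by the Boolean, future and past operators of linear temporal logic.

Throughout, formulae are in positive normal form, and **a negated atom is replaced by the complementary atom**, as in the proof of [2, Theorem 5]. Implications are abbreviations to be expanded in this way. Without this convention, $\mathbf G(x=x\wedge\neg(x<x))$ would forbid holes altogether.

Let $\lfloor\phi\rfloor_x\le0\le\lceil\phi\rceil_x$ be the least and greatest of $0$ and the depths of the terms over $x$ in $\phi$. For a bound $k$, the cell $(i,x)$ is *mandatory* if $\lfloor\phi\rfloor_x\le i\le k+\lceil\phi\rceil_x$. A *$k$-partial valuation* $\sigma$ assigns a set of values to every cell, and exactly one value to every mandatory cell. An atom holds if every choice of values for its arguments satisfies it. We call $\sigma$ a *$k$-partial model* of $\phi$ if, with some interpretation of the propositions, it satisfies $\phi$ at instant $0$.

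**Definition 1.** A *hole* of $\sigma$ is a cell that does not have exactly one value. Let $H_\sigma(n)$ be the number of holes $(i,x)$ with $0\le i<n$. The *hole density* of $\phi$ is
$$\delta_k(\phi)=\inf_\sigma\ \limsup_{n\to\infty}\frac{H_\sigma(n)}{n},$$
where $\sigma$ ranges over the $k$-partial models of $\phi$. It is $\infty$ if there are none.

Erasing the values of non-mandatory cells preserves satisfaction. We may therefore assume that holes have no value at all.

For example, let $c\ge1$. The formula $\mathbf G(0\le x\le c\wedge\mathbf Xx=x+1)$ has $\delta_0=1/(c+2)$, since a hole must follow every $c+1$ consecutive values. The formula $\mathbf G(x\ge0\wedge\mathbf Xx=x-1)$ also needs infinitely many holes. It has $\delta_0=0$, because successive countdowns can start higher and higher.

**Theorem 2.** *The following hold over DL and over RDL, with $k$ and the rational $r\ge0$ given in binary.*

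1. *If $\delta_k(\phi)$ is finite, it is rational and is attained by a model.*
2. *Deciding $\delta_k(\phi)\le r$ is EXPSPACE-complete. Hardness holds for $k=r=0$.*
3. *Deciding $\delta_k(\phi)<r$ is $\Sigma^0_1$-complete, hence undecidable. Hardness holds for $k=0$, $r=1$.*
4. *Either $\delta_k(\phi)\ge 2^{-2^{\mathrm{poly}(|\phi|)}}$, or for every nondecreasing unbounded $g:\mathbb N\to\mathbb N$ there is a $k$-partial model with $H_\sigma(n)\le g(n)+O(1)$.*

Thus binary search approximates the density to any precision, but no algorithm outputs it as a fraction. The proof occupies Sections 4–6.

## 4. Periodicity of Cheapest Paths

This section works with automata only. The domain $D$ is $\mathbb Z$ or $\mathbb R$.

A *difference automaton* $\mathcal A$ has $s$ states, a set $W$ of $m\ge2$ registers, and finitely many transitions. Each transition has a cost in $\{0,\dots,m\}$ and a finite set of constraints $y-z\le c$ or $y-z<c$. Here $y,z\in W\cup W'$, primes denote next values, and the $c$ are integers with $|c|\le C$, where $C\ge1$.

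A path $w$ of length $|w|=n$ may start in any state. It defines a system of constraints on the unknowns $(i,u)$, for $0\le i\le n$ and $u\in W$. The unknowns with first coordinate $i$ form *column $i$*, and $w[i,j]$ is the factor of $w$ between columns $i$ and $j$. The path is *consistent* if its system has a solution in $D$. A nonempty closed path is an *iterable cycle* if all its finite powers are consistent. Its infinite power need not be, as the countdown above shows.

Let $f(n)$ be the least cost of a consistent path of length $n$, or $\infty$ if there is none. Factors of consistent paths are consistent, so $f(n+n')\ge f(n)+f(n')$. By Fekete's lemma,
$$\mu(\mathcal A):=\sup_n f(n)/n=\lim_n f(n)/n .$$

The *constraint graph* $G(w)$ has the unknowns as vertices, and an arc from $z$ to $y$ for each constraint bounding $y-z$ from above. Along an arc, any solution increases by at most $C$. Put
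$$Q_w(i)=\{(u,v): (i,v)\text{ is reachable from }(i,u)\text{ in }G(w)\}.$$
This is a preorder on $W$. Passing to a factor of $w$ can only shrink it.

**Definition 3.** Let $\xi$ be a solution of $w$. The *profile* of column $i$ consists of the state at $i$, the preorder $Q_w(i)$, and the integers $\lfloor\xi(i,u)-\xi(i,v)\rfloor$ for those pairs with both $(u,v)$ and $(v,u)$ in $Q_w(i)$.

An *automorphism* is an increasing bijection $\chi:D\to D$ with $\chi(x+1)=\chi(x)+1$. Automorphisms preserve all our constraints.

Suppose that two finite tuples satisfy $\lfloor x_u-x_v\rfloor=\lfloor y_u-y_v\rfloor$ for all $u,v$. Then some automorphism sends the first to the second. Over $\mathbb Z$ it is a translation. Over $\mathbb R$, the map $x_u+n\mapsto y_u+n$ $(n\in\mathbb Z)$ is well defined and increasing, and we extend it by linear interpolation.

**Lemma 4.** *Let $\xi$ be a solution of $w$. Let $i_t<j_t$, for $1\le t\le n$, be columns such that $j_t$ and $i_{t+1}$ have the same profile for each $t<n$. Then $\gamma=w[i_1,j_1]\cdots w[i_n,j_n]$ is consistent. The factors may overlap or repeat.*

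*Proof.* The graph $G(\gamma)$ is the union of copies $G_t$ of $G(w[i_t,j_t])$, each carrying a copy $\xi_t$ of $\xi$. Call the column shared by $G_t$ and $G_{t+1}$ *seam $t$*, and put $Q_t=Q_w(j_t)=Q_w(i_{t+1})$.

We first show that splicing creates no new reachability within a seam: *if a walk in $G(\gamma)$ leads from register $u$ on seam $t$ to register $v$ on seam $t$, then $(u,v)\in Q_t$.* We use induction on the length of the walk, for all seams together. Empty walks are covered by reflexivity. Walks that meet seam $t$ at an intermediate point are covered by transitivity.

Any other walk uses arcs from only one side of the seam. Suppose it is the right side. The first and last arcs belong to $G_{t+1}$. Each maximal subwalk of arcs outside $G_{t+1}$ is therefore shorter, and has both ends on seam $t+1$. By induction, its ends are related by $Q_{t+1}=Q_w(j_{t+1})$. Replace each such subwalk by a walk in $G(w)$, and map the arcs of $G_{t+1}$ back to their originals. The result is a walk in $G(w)$ showing that $(u,v)\in Q_w(i_{t+1})=Q_t$. The left side is symmetric.

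Now let $Z$ be a strongly connected component of $G(\gamma)$. Its vertices on seam $t$ are related by $Q_t$ in both directions. Equality of profiles therefore gives an automorphism $\chi_t$ with $\chi_t\circ\xi_{t+1}=\xi_t$ on these vertices. If there are none, take the identity. On $Z\cap G_t$ use the values
$$\chi_1\circ\dots\circ\chi_{t-1}\circ\xi_t .$$
They agree on the seams and satisfy every constraint inside $Z$.

Finally, list the components in topological order. In this order, subtract from all values in each component an integer large enough to satisfy the constraints on its incoming arcs. This gives a solution of $\gamma$. ∎

There are infinitely many profiles, so the pigeonhole principle does not apply directly. The next proof selects columns whose preorder is already witnessed nearby. Such columns have few profiles, and stretches without them are handled by induction.

**Theorem 5.** *For every real $r\in[0,m]$ the following are equivalent:*

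- *(a) $\mu(\mathcal A)\le r$;*
- *(b) some iterable cycle $\gamma$ has cost at most $r|\gamma|$.*

*If $r$ is rational with denominator $d$, they are also equivalent to:*

- *(c) $f(N)\le rN$, where $N=(7Cmsd)^{(3m^2)^{m^2}}$.*

*Proof.* The limit formula for $\mu$ shows that (b) implies (a), and the supremum formula shows that (a) implies (c). Assume that (b) fails. We refute (a) and (c).

Define the *excess* of a path by $\mathrm{ex}(w)=\mathrm{cost}(w)-r|w|$. It is additive, it is at least $-m|w|$, and it is positive on every iterable cycle. For each $L$ choose $\eta(L)\in(0,1]$ such that every positive excess of a path of length at most $L$ is at least $\eta(L)$. This is possible because there are finitely many such paths. For rational $r$ take $\eta(L)=1/d$.

The *rank* of $w$ is $\max_i|Q_w(i)|$, which lies between $m$ and $m^2$. We construct integers $N_0,\dots,N_{m^2}$ such that

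> every consistent path of rank at most $h$ and length at least $N_h$ has positive excess.

Take $N_0=1$. For the inductive step put $L=N_{h-1}$ and $\eta=\eta(L)$. Let $w$ have rank at most $h$, and fix a solution $\xi$.

*Marking.* Cut $w$ into blocks of length $L$, ignoring a shorter remainder. A block of rank at most $h-1$ has excess at least $\eta$. Every other block has a column whose preorder, computed within the block, has $h$ pairs. Mark one such column in each of these blocks.

At a marked column, the preorder of the block equals that of $w$, since the latter contains it and has at most $h$ pairs. Mutually reachable registers there are thus mutually reachable within the block, which has $m(L+1)$ vertices. Their values differ by at most $2CmL$. For each ordered pair of registers, the profile has at most $4CmL+3\le7CmL$ possibilities. Hence the marked columns have at most
$$S=s(7CmL)^{m^2}$$
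different profiles.

*Pieces.* Cut $w$ at the marked columns into pieces. The blocks lying strictly inside a piece $\pi$ contain no mark, so each has excess at least $\eta$. They cover all but at most $2L$ transitions of $\pi$. Therefore
$$\mathrm{ex}(\pi)\ge\frac\eta L(|\pi|-2L)-2mL\ge\frac\eta L|\pi|-4mL .$$
Put $E=4mL(S+1)$. Any collection of at most $S+1$ pieces, of total length $\ell$, has total excess at least
$$\frac{\eta}{L}\,\ell-E. \tag{1}$$

*Cycles.* The pieces between consecutive marks form a walk on the set of profiles. Decompose this walk into simple cycles, each with at most $S$ pieces, and a simple path with fewer than $S$ pieces. By Lemma 4, the pieces of each simple cycle concatenate to an iterable cycle $\gamma$. Thus $\mathrm{ex}(\gamma)>0$.

Put $L'=\lceil2EL/\eta\rceil$ and $\theta=\eta(L')/L'$, so that $\theta\le\eta/(2L)$. If $|\gamma|\ge L'$, then (1) gives $\mathrm{ex}(\gamma)\ge\eta|\gamma|/(2L)\ge\theta|\gamma|$. If $|\gamma|<L'$, then $\mathrm{ex}(\gamma)\ge\eta(L')\ge\theta|\gamma|$.

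The simple path and the end pieces of $w$ together have at most $S+1$ pieces, so (1) applies to them. This includes the case where there are no marks. Adding all contributions gives
$$\mathrm{ex}(w)\ge\theta|w|-E .$$
Hence $N_h=\lfloor E/\theta\rfloor+1$ completes the induction.

It follows that $f(n)>rn$ for all $n\ge N_{m^2}$, which refutes (a).

For rational $r$ we have $L'=2ELd$, $N_h=2E^2Ld^2+1$ and $E\le8mLS$. With $U=7Cmsd$, this gives
$$N_h\le129\,m^2d^2L^3S^2\le(UL)^{2m^2+3}.$$
Since $m\ge2$, we get $UN_h\le(UN_{h-1})^{3m^2}$. Therefore $N_{m^2}\le N$, which refutes (c). ∎

**Corollary 6.** *If $\mu(\mathcal A)$ is finite, it is the mean cost of an iterable cycle. In particular, it is rational.*

*Proof.* Theorem 5 with $r=\mu(\mathcal A)$ gives an iterable cycle of mean cost at most $\mu(\mathcal A)$. By the implication from (b) to (a), its mean cost cannot be smaller. ∎

## 5. Encoding of the Hole Density Problem

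This section reduces hole density to the costs of difference automata.

Put $a=\min_x\lfloor\phi\rfloor_x$ and $b=\max_x\lceil\phi\rceil_x$. Since holes are empty, an equality is equivalent to a conjunction of two inequalities, and a disequality to a disjunction. We may thus assume that all atoms are inequalities.

Regard the atoms as additional propositions, and let $\mathcal B$ be the standard Büchi automaton for $\phi$, of size $2^{O(|\phi|)}$ [15]. An accepting run *supports* $\sigma$ if, for every $i$, each atom in its $i$-th letter holds under $\sigma$ at instant $i$. Atoms occur only positively in $\phi$. Hence a $k$-partial valuation is a model exactly when some accepting run supports it.

A *final component* is a strongly connected component $K$ of $\mathcal B$ that contains an accepting state and a transition. Call $K$ *admissible* if there are

- a run of length $\ell_0=k+b-a+1$ from an initial state, ending in a state from which $K$ is reachable, and
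- values for the mandatory cells that satisfy every atom of this run that mentions only mandatory cells.

No instant $i\ge\ell_0$ mentions a mandatory cell.

For each final component we define a difference automaton $\mathcal A_K$. Its registers are the pairs $(x,j)$, with $x\in V$ and $a\le j\le b$, and an origin $o$. Its states are the pairs $(q,J)$, where $q\in K$ and $J$ is a set of registers other than $o$, declared to be holes.

There is a transition from $(q,J)$ to $(q',J')$ for each transition $q\to q'$ inside $K$, provided that
$$(x,j)\in J'\iff(x,j+1)\in J\qquad(a\le j<b).$$
Its constraints are $o'=o$, the equations $(x,j)'=(x,j+1)$ for $a\le j<b$, and the atoms of the letter that involve no register of $J$. In these atoms, a term of depth $j$ over $x$ is read as $(x,j)-o$. Its cost is the number of variables $x$ with $(x,0)\in J$.

Declaring everything a hole gives consistent paths of every length, so $\mu(\mathcal A_K)\le|V|$.

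**Lemma 7.** *The density $\delta_k(\phi)$ is the minimum of $\mu(\mathcal A_K)$ over the admissible components $K$, and is $\infty$ if there are none. A finite minimum is attained by a model.*

*Proof.* Let a run support a $k$-partial model $\sigma$. From some instant $i_0$ on, it stays in a final component $K$, which is admissible. Its next $n$ steps, with the holes of $\sigma$, define a path of $\mathcal A_K$. The values of $\sigma$, with $0$ for the holes and for $o$, solve this path. Hence $H_\sigma(i_0+n)\ge f(n)$, and $\liminf H_\sigma(n)/n\ge\mu(\mathcal A_K)$.

Conversely, let $K$ be admissible and let $n_1,n_2,\dots$ be positive integers. Choose a cheapest consistent path $w_t$ of length $n_t$ in $\mathcal A_K$, with a solution. Build an accepting run as follows. Take the initial run given by admissibility, and continue to the first state of $w_1$. Then follow $w_1,w_2,\dots$, joined inside $K$ by paths of bounded length through an accepting state.

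Give the mandatory cells their values from admissibility. Suppose that $w_t$ occupies the instants $i_0,\dots,i_1$. For $i_0+b\le i\le i_1+a$, give the cell $(i,x)$ the value of $(x,0)-o$ in the corresponding column, unless $(x,0)$ is declared a hole there. Such a cell is mentioned only at instants occupied by $w_t$. Leave all other cells empty.

Consider an atom of the run that mentions no hole. Either it occurs before $\ell_0$ and mentions only mandatory cells, or it is one of the constraints of some $w_t$. In both cases it holds. The run therefore supports the valuation.

The instants of $w_t$ and of the following connecting path contain at most $f(n_t)+c$ holes, where $c$ does not depend on $t$ or on the chosen lengths. With $n_t=t$, the upper density of holes is at most $\lim f(t)/t=\mu(\mathcal A_K)$. ∎

*Proof of Theorem 2, except for the hardness statements.* Part 1 follows from Lemma 7 and Corollary 6.

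For part 2, we may replace $r$ by $\min(r,|V|)$. Guess $K$ and verify admissibility, which involves a constraint system of exponential size. By Theorem 5, it remains to find a consistent path of $\mathcal A_K$ of length $N$ and cost at most $rN$. Here $m$ is polynomial in $|\phi|$, while $s$ and $C$ are exponential. Thus $\log N\le2^{\mathrm{poly}(|\phi|)}(1+\log d)$.

Such a path has $M=m(N+1)$ unknowns. Replace each strict bound $<c$ by $\le c-1$ over $\mathbb Z$, and by $\le c-1/M$ over $\mathbb R$. This creates no negative cycle in a consistent system. Over $\mathbb R$, the reason is that a simple cycle containing a strict arc has weight at least $1$ and at most $M$ arcs. Shortest-path distances then give a solution bounded in absolute value by $(C+1)M$. It consists of integers over $\mathbb Z$, and of multiples of $1/M$ over $\mathbb R$.

We can therefore guess the path and its solution one column at a time, keeping counters for length and cost. This uses exponential space, and Savitch's theorem removes the nondeterminism.

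For membership in part 3, observe that $\delta_k(\phi)<r$ holds exactly when $\delta_k(\phi)\le r'$ for some rational $r'<r$.

For part 4, suppose first that $\delta_k(\phi)>0$. Theorem 5 with $r=0$ gives $f(N)\ge1$ for every admissible component, so $\mu(\mathcal A_K)\ge1/N$. Suppose instead that $\delta_k(\phi)=0$. Then $f$ is identically zero for some admissible component. In the construction of Lemma 7, choose $n_t$ with $g(n_t)\ge c(t+1)$. At any instant $n$ in $w_{t+1}$ or its connecting path we have $n\ge n_t$, and so $H_\sigma(n)\le c(t+1)+O(1)\le g(n)+O(1)$. ∎

## 6. Hardness and Undecidability

This section completes the proof of Theorem 2.

A *transition relation* is a Boolean combination $\tau$ of atoms over the terms $x$ and $\mathbf Xx$. A *run of length $n$* is a sequence of $n+1$ total valuations of $V$ in which consecutive pairs satisfy $\tau$. Its first valuation is arbitrary.

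**Lemma 8.** *Over any constraint system closed under complement, $\delta_0(\mathbf G\tau)=0$ if and only if $\tau$ has runs of every length.*

*Proof.* If there is no run of length $n$, then any $n+1$ consecutive instants contain a hole.

Otherwise, concatenate runs of lengths $2,3,\dots$. Erase the first and last valuation of each, except at instant $0$. Each consecutive pair is obtained by erasure from a pair satisfying $\tau$. This gives a $0$-partial model with density zero. ∎

*Proof of hardness in Theorem 2(2).* We use the following problem: given a deterministic counter machine and $n$ in unary, does the machine halt from zero counters in fewer than $2^{2^n}$ steps? It is EXPSPACE-hard. Indeed, the standard simulation of a tape by counters [9] runs an exponential-space computation in doubly exponential time, and rejection can be turned into a loop.

Runs start anywhere, so we need a clock that corrects itself. Put $T_i=2^{2^i}$. Let a variable $e$ alternate between $0$ and $1$, and introduce variables $u_i,v_i$ for $i<n$. Define
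$$\mathit{tick}_0:=(e=1),\qquad \mathit{tick}_{i+1}:=\mathit{tick}_i\wedge u_i=v_i .$$
For each $i<n$ impose
$$\begin{aligned}
\neg\mathit{tick}_i&\to \mathbf Xu_i=u_i+1\wedge\mathbf Xv_i=v_i,\\
\mathit{tick}_i&\to \mathbf Xu_i=0\wedge0\le v_i\le u_i,\\
\mathit{tick}_i\wedge u_i\ne v_i&\to\mathbf Xv_i=v_i+1,\\
\mathit{tick}_{i+1}&\to\mathbf Xv_i=0 .
\end{aligned}$$

Put $s_0=0$ and $s_{i+1}=s_i+T_i+T_i^2$. We claim that in every run, at the non-final positions from $s_i$ on, $\mathit{tick}_i$ holds exactly on one residue class modulo $T_i$.

This is clear for $i=0$. Assume it for $i$. At each occurrence of $\mathit{tick}_i$ from position $s_i+T_i$ on, we have $u_i=T_i-1$ and $0\le v_i\le T_i-1$. Since $v_i$ grows by one at each tick unless it is reset, it is reset within $T_i$ ticks. From then on it counts these ticks modulo $T_i$. So $\mathit{tick}_{i+1}$ has period $T_i^2=T_{i+1}$, as claimed. The argument applies over both domains.

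Add variables for the state and the counters of the machine. Where $\mathit{tick}_n$ fails, the machine makes one step, with halted configurations left unchanged. Where $\mathit{tick}_n$ holds, the machine must have halted, and the next configuration is the initial one. Call the resulting relation $\tau$. It has polynomial size.

A sufficiently long run contains two consecutive occurrences of $\mathit{tick}_n$ at distance $T_n$. The machine then halts in fewer than $T_n$ steps. Conversely, if it halts that quickly, there is an infinite run. At position $j$, its clock values are
$$e=j\bmod2,\qquad u_i=j\bmod T_i,\qquad v_i=\lfloor j/T_i\rfloor\bmod T_i .$$
Lemma 8 completes the reduction. ∎

If the machine never halts, $\tau$ still has a run of length $T_n-1$. Repeating it with its ends erased gives $0<\delta_0(\mathbf G\tau)\le2|V|/T_n$ for $n\ge1$. The double exponential in Theorem 2(4) is therefore necessary.

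The same reduction, together with Lemma 8 and the upper bound, gives a statement that does not mention holes.

**Corollary 9.** *It is EXPSPACE-complete to decide whether a transition relation over DL, or over RDL, has runs of every length.*

*Proof of hardness in Theorem 2(3).* Take a deterministic two-counter machine whose initial state is not its halting state. Represent its states by propositions, exactly one of which holds at each instant. Let $\mathit{init}$ describe the initial state with both counters zero, and let $\mathit{step}$ describe one move. With a further variable $z$, put
$$\rho=\mathit{init}\wedge\mathbf G(\neg\mathit{halt}\to\mathit{step})\wedge\mathbf G(\mathit{halt}\to\mathbf X\,\mathit{init}),$$
$$\phi=\rho\wedge\mathbf{XG}(\mathit{halt}\vee z<z).$$
Thus $z$ must be a hole at every positive instant at which $\mathit{halt}$ is false.

Suppose that the machine halts, with a computation of $T$ configurations. Repeat that computation, and define $z$ at instant $0$ and at the halting instants. This gives $\delta_0(\phi)\le1-1/T$.

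Suppose that it does not halt, and cut any model after each halting instant. Every completed round contains a hole in a counter, since otherwise it would be a halting computation. This hole compensates for the one halting instant of the round. Hence $H_\sigma(n)\ge n-1$ for all $n$, and $\delta_0(\phi)\ge1$. ∎

The argument also shows that $\rho\wedge\mathbf{GF}\,\mathit{halt}$ has a model with finitely many holes exactly when the machine halts. So satisfiability with a bounded number of holes is undecidable, while satisfiability with an arbitrarily slowly growing number is decidable.

## 7. (Un)decidability beyond Difference Logic

This section determines which linear constraints can be added to DL.

Let $\Lambda$ be a fixed finite set of linear forms, each written with nonzero integer coefficients. The system DL[$\Lambda$] extends DL by the atoms $\ell(\alpha_1,\dots,\alpha_n)\sim c$ for $\ell\in\Lambda$. A form is *octagonal* if it has one argument, or two arguments whose coefficients have equal absolute value.

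**Theorem 10.** *If every form in $\Lambda$ is octagonal, Theorem 2 and Corollary 9 hold for DL[$\Lambda$]. Otherwise it is undecidable whether $\delta_0(\phi)=0$, even for formulae $\mathbf G\tau$.*

*Proof.* Suppose that all forms are octagonal. The lower bounds are inherited from DL. Construct $\mathcal A_K$ as before, but without the origin. Lemma 7 holds with the same proof. After division and rounding, every constraint has the form
$$\varepsilon y+\varepsilon'z\le c,\qquad \varepsilon,\varepsilon'\in\{1,-1\}.$$
Here $y=z$ is allowed, which covers unary constraints. It suffices to turn $\mathcal A_K$ into a difference automaton with the same function $f$.

Record the parity $p_y\in\{0,1\}$ of each register $y$ in the state. As is usual for octagons [17], replace $y$ by two registers $y^+,y^-$. Replace the constraint above by
$$y^{\varepsilon}-z^{-\varepsilon'}\le c',\qquad z^{\varepsilon'}-y^{-\varepsilon}\le c',\qquad\text{where } c'=\Big\lfloor\frac{c-\varepsilon p_y-\varepsilon'p_z}{2}\Big\rfloor .$$
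A solution of an old path, with its parities, gives the new solution $y^\pm=\pm(y-p_y)/2$. Conversely, adding the two inequalities shows that a new solution gives the old solution $y=y^+-y^-+p_y$. Thus $f$ is unchanged. The number of registers is still polynomial and the number of states exponential, so the proofs of Section 5 apply.

Now suppose that some form is not octagonal. We can then express an equation $\lambda y=\nu z$ with $|\lambda|>|\nu|>0$. If two coefficients have different absolute values, fill the other argument places with a variable constrained to be zero. Otherwise there are at least three arguments, two of which have equal coefficients. Identify these two, keep a third, and set the rest to zero. We may assume that $\lambda$ and $\nu$ are coprime.

Hooper [11] proved that it is undecidable whether a Turing machine has an infinite computation from some configuration, where the tape may have infinitely many nonblank cells. By compactness, this is the same as having computations of every length. Take a machine with tape symbols $0,\dots,\kappa-1$, and choose $e\ge1$ with $|\lambda|^e\ge\kappa|\nu|^e$.

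A chain of $e$ copies of our equation, with auxiliary integer variables, defines the relation $\{(\nu^eu,\lambda^eu):u\in\mathbb Z\}$. Using DL atoms and finite disjunctions, we can therefore define the graphs of the maps
$$P_j(\nu^eu+i)=\lambda^eu+j|\nu|^e+i\qquad(0\le i<|\nu|^e,\ \ 0\le j<\kappa).$$
These maps $\mathbb Z\to\mathbb Z$ are injective and have disjoint images. Decode an integer by repeatedly inverting whichever $P_j$ applies, and pad with blanks if the process stops. Every integer then denotes an infinite word, and $P_j$ prefixes the symbol $j$. Every finite word is a prefix of some denoted word.

Keep the machine state and the scanned symbol in bounded variables, and the two halves of the tape in variables $x,y$. A right move that writes $j$ and then scans $j'$ is
$$\mathbf Xx=P_j(x)\ \wedge\ y=P_{j'}(\mathbf Xy).$$
Left moves are symmetric. Every run of the resulting relation decodes to a computation. Every finite computation reads finitely many cells, and so is represented by a run. Lemma 8 and Hooper's theorem give undecidability. ∎

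Rationality can also fail over linear integer arithmetic. The following example borrows the multipliers $2$ and $2/3$ from Kari's aperiodic tiles [13]. Let $\phi$ be the conjunction of $\mathbf{XG}(p\to z<z)$ and, for $j=1,2,3$,
$$\mathbf G\big(\mathbf Xy_j=y_j\wedge y_j\le x_j<3y_j\wedge(\neg p\to\mathbf Xx_j=2x_j)\wedge(p\to3\,\mathbf Xx_j=2x_j)\big).$$
Then $\delta_0(\phi)=\zeta$, where $\zeta=\log_32$.

To see this, consider $\ell$ consecutive steps with no hole in $x_j,y_j$, and suppose that $p$ holds at $P$ of them. Then $2^\ell/3^P<3$, so $P>\zeta\ell-1$. In the first $n$ instants, choose the pair $x_j,y_j$ with the fewest holes, say $h$. Its hole-free instants form at most $h+1$ intervals, with at least $n-2h-1$ steps in total. Thus $p$ holds at least $\zeta n-3h-2$ times, each time forcing a hole in $z$ except at instant $0$. The three pairs contribute at least $3h$ further holes, so $H_\sigma(n)\ge\zeta n-3$.

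For the converse, use blocks of lengths $n=3,4,\dots$. Start each at $x_j=y_j=3^n$, and make $p$ true exactly when $2x_j\ge3y_j$. The values stay integral and in the required range, and $p$ holds at most $\zeta n$ times in the block. Erase $z$ where $p$ holds, and erase all variables at the last instant of each block. This gives a model of density $\zeta$.

## 8. Conclusions and Future Work

Partial valuations were introduced to avoid an undecidable problem, but they also measure how close a formula comes to being satisfiable. For difference and integer octagonal constraints, this measure is rational whenever it is finite, and it is determined by a single iterable cycle. Its non-strict thresholds are EXPSPACE-complete and its strict thresholds are undecidable. Adding any non-octagonal linear form to DL makes even density zero undecidable.

We have not classified constraint systems that do not contain DL, nor extensions of DL by arbitrary Presburger relations. It also remains to determine which real numbers occur as hole densities over linear integer arithmetic.

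## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.

[2] M. M. Bersani, A. Frigeri, A. Morzenti, M. Pradella, M. Rossi, and P. San Pietro. Bounded reachability for temporal logic over constraint systems. *TIME*, 2010.

[3] M. M. Bersani, A. Frigeri, A. Morzenti, M. Pradella, M. Rossi, and P. San Pietro. Constraint LTL satisfiability checking without automata. arXiv:1205.0946.

[4] M. Bozga, R. Iosif, and F. Konečný. Deciding conditional termination. arXiv:1302.2762.

[5] H. Comon and V. Cortier. Flatness is not a weakness. *CSL*, 2000.

[6] S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *FSTTCS*, 2002.

[7] S. Demri and R. Gascon. The effects of bounding syntactic resources on Presburger LTL. Technical Report LSV-06-5, 2006.

[8] A. Dudenhefner. Certified decision procedures for two-counter machines. *FSCD*, 2022.

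[9] P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.

[10] F. Frohn, J. Giesl, P. Giesl, and N. Lommen. On deciding constant runtime of linear loops. arXiv:2601.08492.

[11] P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* 31, 1966.

[12] E. Jeandel. Computability of the entropy of one-tape Turing machines. arXiv:1302.1170.

[13] J. Kari. A small aperiodic set of Wang tiles. *Discrete Math.* 160, 1996.

[14] J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. *MFCS*, 2008.

[15] O. Lichtenstein, A. Pnueli, and L. Zuck. The glory of the past. *Logics of Programs*, 1985.

[16] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[17] A. Miné. The octagon abstract domain. *Higher-Order and Symbolic Computation* 19, 2006.

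[18] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.

[19] X. Wang and H. Tan. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692.

[20] Y. Zhao, T. Zhao, and T. Gan. On the termination of linear constraint loops. arXiv:2612.20477.
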